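\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Dout}{D^*_{\mathrm{out}}}
\newcommand{\Dall}{D^*_{\mathrm{all}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\allowdisplaybreaks

\begin{document}

\title{The Capacity of Private Information Retrieval of an Uncached Message with Keyed Private Side Information Under Storage Constraints}
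\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval with private side information (PIR-PSI) from $N$ replicated databases, any $T<N$ of which may collude. The user fills a cache from $M$ of the $K$ messages and then makes one retrieval, hiding the demand and the identities of the $M$ messages. Wei and Ulukus solved the case $T=1$ when the cache holds prefixes of lengths $r_1\geq\dots\geq r_M$. We add a keyed part of size $s$, which may hold any function of the $M$ messages and of a private random key. With $\rho=T/N$, we show that for demands outside the $M$ messages the optimal normalized download cost is
\[
1+\rho+\dots+\rho^{K-M-1}+\sum_{i=1}^M\rho^{K-i}\Big(1-r_i-\frac{s}{\rho^{K-M}}\Big)^+ .
\]
For arbitrary demands, we determine the optimal cost over all caches of a given size when $M\leq2$, and for every $M$ outside one interval of cache sizes, on which we give bounds. The least storage that is as useful as $M$ full messages is $\rho^{K-M}$ messages for outside demands and $M\rho^{K-M}$ for arbitrary demands. Prefix caching needs $M$. The converses cover nonlinear schemes, and the achievable schemes have zero error and keys whose length does not grow with the messages.
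\end{abstract}

\section{Introduction}

In private information retrieval (PIR), a user downloads one of $K$ messages from $N$ replicated databases without disclosing which one. In PIR with private side information (PIR-PSI), the user has earlier had access to $M$ of the messages, and their identities must stay hidden too. Efficiency is measured by the normalized download cost, the number of downloaded bits per desired bit. This paper asks what the user should store if its cache has room for only $S<M$ messages.

Take $N=3$ non-colluding databases, $K=5$ and $M=3$, the opening example of Wei and Ulukus \cite{WU}. A user who keeps all three messages pays $\frac43$. A user with $S=1$ who keeps prefixes does best with a third of each message, and pays $\frac{350}{243}\approx1.44$. Can a different cache do better under the same privacy constraint? No fixed function of the three messages can. However, if the user stores linear combinations whose coefficients it has drawn in secret, the cost falls to $\frac43$ already at $S=\frac13$. If the demand is always one of the other two messages, $S=\frac19$ is enough. Neither number can be reduced.

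\textit{Related Work:} PIR was introduced in \cite{Chor}. Let any $T$ databases collude, and write
\begin{align}
\rho=\frac TN,\qquad \Psi_j=1+\rho+\dots+\rho^{j-1},\qquad \Psi_0=0 .
\end{align}
Sun and Jafar showed that the optimal cost without side information is $\Psi_K$ \cite{SJ,SJT}. Tandon treated caches that are known to the databases \cite{Tandon}. PIR-PSI was posed by Kadhe et al.\ \cite{Kadhe}, and Chen, Wang and Jafar proved that $M$ full messages reduce the cost to $\Psi_{K-M}$ \cite{CWJ}. For $T=1$ and cached prefixes of normalized lengths $r_1\geq\dots\geq r_M$, the optimal cost is \cite[Theorem~1]{WU}
\begin{align}\label{eq_WU}
\Psi_{K-M}+\sum_{i=1}^M\rho^{K-i}(1-r_i).
\end{align}
ZivariFard and Chou report an expression of the same form for colluding databases and noisy side information \cite{ZC}. The penalty term in \eqref{eq_WU} disappears only at $S=M$.

The other closely related line of work gives the user one linear combination of $M$ messages, so that $S=1$, with scalar coefficients unknown to the databases. Heidarzadeh, Kazemi and Sprintson introduced this model for one database \cite{HKS}. For $N$ non-colluding databases, Kazemi et al.\ \cite{KKHS} attain $\Psi_{K-M}$ when the demand lies outside the $M$ messages, and $\Psi_{K-M+1}$ when it lies among them. Lu and Jafar \cite{LJ} asked how much of such side information can be discarded. For one database and outside demands, their answer is that none can. Hidden caches drawn from all $K$ messages, where there are no identities to protect, appear in \cite{WBU} and in PIR with client preprocessing \cite{CK}. Such a cache resembles an additional database with limited traffic, as studied by Banawan and Ulukus \cite{BU}.

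\textit{In this paper,} the user may keep, next to the prefixes, an arbitrary function of size $s$ of the accessed messages and a private key. We assume $T<N$ and a single retrieval. For outside demands, we prove that the optimal cost is obtained from \eqref{eq_WU} by lengthening \emph{every} prefix by $s(N/T)^{K-M}$, up to the length of a message (Theorem~\ref{Thm1}). In particular, for $T=1$ the storage needed to reach $\Psi_{K-M}$ is exactly $N^{-(K-M)}$, compared with $M$ in \cite{WU} and $1$ in \cite{KKHS}.

The model of \cite{WU} allows arbitrary demands. In that model, the storage needed is exactly $M\rho^{K-M}$. We find the whole storage--download tradeoff for $M\leq2$. For $M\geq3$ we find it outside one interval of cache sizes below $M\rho^{K-M}$, and on that interval we only bound it within an explicit additive gap (Theorem~\ref{Thm2}). Finally, for arbitrary demands we show that the gain is due to the key: without one, no coded cache improves on equal prefixes (Theorem~\ref{Thm3}).

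\section{System Model}

Fix $1\leq T<N$ and $1\leq M\leq K$, and put $J=K-M$. Each of $N$ databases holds independent messages $W_1,\dots,W_K$, each made of $L$ uniform bits. We write $[K]=\{1,\dots,K\}$, $W_{i:j}=(W_i,\dots,W_j)$ and $x^+=\max\{x,0\}$.

In the prefetching phase, the user accesses the messages indexed by a tuple $\HH=(h_1,\dots,h_M)$ of distinct indices, which we also treat as a set. It does not yet know its demand. The cache has two parts. The \emph{prefix part} $\cW_\HH$ consists of the first $\lfloor r_iL\rfloor$ bits of $W_{h_i}$ for each $i$, where $1\geq r_1\geq\dots\geq r_M\geq0$. The \emph{keyed part} is a string
\begin{align}
Z=\phi(\HH,R,W_{h_1},\dots,W_{h_M})
\end{align}
of at most $sL$ bits, where $R$ is a random key and $\phi$ is any function. The cache size is
\begin{align}
S=s+\sum_{i=1}^M r_i .
\end{align}
The databases know $\phi$, $s$ and the $r_i$, but neither $\HH$ nor $R$. Our converses allow keys of any length. Our schemes use keys of length independent of $L$, so charging the key to the cache would change no result.

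In the retrieval phase, the user wants $W_\theta$. We consider two models. With \emph{outside demands}, as in \cite{Kadhe,CWJ}, we have $M<K$ and the admissible pairs $(\theta,\HH)$ are those with $\theta\notin\HH$. With \emph{arbitrary demands}, as in \cite{WU}, all pairs are admissible.

Let $\cR$ denote all the randomness of the user, including $R$. It is independent of the messages, and its law does not depend on $(\theta,\HH)$. The query $Q_n$ to database $n$ is a function of $(\theta,\HH,\cR)$, and the answer $A_n$ is a function of $(Q_n,W_{1:K})$. Let $A$ be the tuple of all answers. Reliability requires, for every admissible pair,
\begin{align}\label{reliability}
H(W_\theta\mid A,Z,\cW_\HH,\cR)=o(L).
\end{align}
Privacy requires, for every set $\cT$ of $T$ databases, that
\begin{align}\label{privacy}
\text{the law of }(Q_\cT,A_\cT,W_{1:K})\text{ is the same for all admissible }(\theta,\HH).
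\end{align}
Like the coefficients in \cite{HKS,KKHS}, the key may be correlated with the queries. The guarantee therefore covers one retrieval, and we make no claim about reusing a key.

The download cost is $D=\sum_n H(A_n)$. For given $(r_1,\dots,r_M,s)$, let $\Dout$ and $\Dall$ be the infimum of $\limsup_{L\to\infty}D/L$ over all reliable and private schemes, including the choice of $\phi$, in the two models. The capacity is the reciprocal. The setting of \cite{WU} is that of arbitrary demands with $T=1$ and $s=0$.

\section{Main Results and Discussions}

Keyed storage is best measured in units of $\rho^J$ messages. Throughout, let
\begin{align}
\sigma=\frac{s}{\rho^{J}},\qquad \kappa=\frac{\rho}{1+\rho},\qquad \sigma_1=\frac{M(M-1)\rho}{1+(M-1)\rho}.
\end{align}

\begin{theorem}\label{Thm1}
Let $T<N$ and $M<K$. For outside demands, and for all $r_1\geq\dots\geq r_M$ and $s\geq0$,
\begin{align}\label{eq_main}
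\Dout=\Psi_{K-M}+\sum_{i=1}^M\rho^{K-i}\,(1-r_i-\sigma)^+ .
\end{align}
For arbitrary demands and $M\leq K$, the right hand side of \eqref{eq_main} is a lower bound on $\Dall$. It equals $\Dall$ if $\sigma\leq\kappa(1-r_1)$ or $\sigma\geq\sum_i(1-r_i)$.
\end{theorem}

The function $\phi$ can itself store prefixes. Hence the best cost over \emph{all} caches of size $S$ is obtained by taking $r_1=\dots=r_M=0$ and $s=S$. The next theorem treats this case for arbitrary demands.

\begin{theorem}\label{Thm2}
Let $T<N$, $r_1=\dots=r_M=0$ and $s=S$. Write $\Dall=\Psi_{K-M}+\rho^{K-M}\delta^*(\sigma)$, and let
\begin{align}\label{eq_lambda}
\lambda(\sigma)=\max\Big\{\Psi_M(1-\sigma),\ \ \sum_{i=0}^{M-1}\kappa^i-\sigma,\ \ 1-\frac{\sigma}{M},\ \ 0\Big\}.
\end{align}
Then $\delta^*(\sigma)=\lambda(\sigma)$ if $M\leq2$, or $\sigma\leq\kappa$, or $\sigma\geq\sigma_1$. In the remaining cases,
\begin{align}\label{eq_gap}
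\lambda(\sigma)\leq\delta^*(\sigma)\leq\lambda(\sigma)+\max\Big\{\rho^M,\frac{\rho}{M}\Big\}.
\end{align}
\end{theorem}

\begin{theorem}\label{Thm3}
Let $T<N$ and $S\leq M$, and let demands be arbitrary. If $\phi$ may not depend on the key, the optimal normalized download cost over all caches of size $S$ is
\begin{align}\label{eq_nokey}
\Psi_{K-M}+\rho^{K-M}\Psi_M\Big(1-\frac SM\Big).
\end{align}
\end{theorem}

Section~\ref{Sec_Conv} proves the lower bounds in these theorems, and Section~\ref{Sec_Achv} proves the upper bounds.

\begin{remark}
At $s=0$, Theorem~\ref{Thm1} is exact in both models and gives \eqref{eq_WU}. It thus contains \cite[Theorem~1]{WU} for $N\geq2$. Setting in addition all $r_i=1$, or all $r_i=0$, gives the costs in \cite{CWJ} and \cite{SJ,SJT}.
\end{remark}

\begin{remark}
For $T=1$, the bounds on $\Dall$ given by \eqref{eq_gap} differ by $\frac1M N^{-(K-M+1)}$. They are needed only for cache sizes below $MN^{-(K-M)}$.
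\end{remark}

\begin{remark}
For $T=1$ and $M=K$, the keyed cache acts as one more database. The lines in \eqref{eq_lambda} then correspond to bounds of \cite{BU}, where the cases of two and three messages are solved. Our main interest is $M<K$, where $\HH$ has to be hidden and the factor $\rho^{K-M}$ appears.
\end{remark}

\begin{corollary}\label{cor_1}
For outside demands, the optimal cost over all caches of size $S$ is
\begin{align}\label{eq_tradeoff}
\Psi_{K-M}+\Psi_M\,(\rho^{K-M}-S)^+ .
\end{align}
The least $S$ that attains the cost $\Psi_{K-M}$ is $\rho^{K-M}$ for outside demands, and $M\rho^{K-M}$ for arbitrary demands.
\end{corollary}

\begin{Proof}
Put $r_i=0$ in \eqref{eq_main} and use $\sum_{i=1}^M\rho^{K-i}=\rho^J\Psi_M$. For arbitrary demands, $\lambda(\sigma)>0$ when $\sigma<M$, while Theorem~\ref{Thm1} gives $\Dall=\Psi_J$ when $\sigma\geq M$.
\end{Proof}

\begin{corollary}
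Let $M<K$ and $0<S<M$. For arbitrary demands, a keyed cache of size $S$ attains a strictly lower cost than every unkeyed cache of size $S$, and so than every caching scheme of \cite{WU}.
\end{corollary}

\begin{Proof}
Memory sharing (Section~\ref{Sec_layers}) between $\sigma=0$ and $\sigma=M$ gives the cost $\Psi_J+\rho^J\Psi_M(1-\sigma/M)^+$. This is less than \eqref{eq_nokey}, because $\sigma>S$.
\end{Proof}

\section{Converse Proof}\label{Sec_Conv}

The converse in \cite{WU} conditions on the cache and then changes the demand. This is not allowed for $Z$, since \eqref{privacy} says nothing about the joint law of $Z$ and a query. We condition only on functions of the messages, and pay for $Z$ by its length, as is done for a weak database in \cite{BU}. Privacy of $\HH$ lets us stop paying once $M$ messages are in the conditioning. The underlying induction is that of \cite{SJ,SJT}.

For a function $V$ of the messages, define
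\begin{align}
f(V)=\binom NT^{-1}\sum_{|\cT|=T}H(A_\cT\mid Q_\cT,V).
\end{align}
By \eqref{privacy}, $f(V)$ is the same for all admissible $(\theta,\HH)$. Also $f(V)\leq\rho D$, because each database lies in a fraction $\rho$ of the sets $\cT$.

\begin{lemma}[Keyed induction lemma]\label{lem_ind}
Let $(\theta,\HH)$ be admissible and let $V$ be a function of the messages. Then
\begin{align}\label{eq_han}
f(V)\leq H(A\mid\cR,V)\leq\frac{f(V)}{\rho}.
\end{align}
If $V$ determines $\cW_\HH$, then
\begin{align}
\frac{f(V)}{\rho}+H(Z\mid\cR,V)&\geq H(W_\theta\mid V)+H(A,Z\mid\cR,V,W_\theta)-o(L)\label{eq_ind1}\\
&\geq H(W_\theta\mid V)+f(V,W_\theta)-o(L).\label{eq_ind2}
\end{align}
\end{lemma}

\begin{Proof}
The queries are functions of $\cR$, and given $Q_\cT$, the pair $(A_\cT,V)$ is independent of $\cR$. Hence $H(A_\cT\mid Q_\cT,V)=H(A_\cT\mid\cR,V)$, which gives the left side of \eqref{eq_han}. Han's inequality \cite[Theorem~17.6.1]{CT} states that the average entropy of $T$ out of $N$ variables is at least $T/N$ times their joint entropy. Applied conditionally, it gives the right side.

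Consequently, the left hand side of \eqref{eq_ind1} is at least
\begin{align}
H(A,Z\mid\cR,V)=I(W_\theta;A,Z\mid\cR,V)+H(A,Z\mid\cR,V,W_\theta).
\end{align}
By \eqref{reliability} and the independence of $\cR$ from the messages, the mutual information is $H(W_\theta\mid V)-o(L)$. This proves \eqref{eq_ind1}. Dropping $Z$ and applying \eqref{eq_han} to $(V,W_\theta)$ gives \eqref{eq_ind2}.
\end{Proof}

\subsection{Lower Bound in Theorem~\ref{Thm1}}

Let $\HH_0=(1,\dots,M)$ and $r_j=0$ for $j>M$. Fix $m\in\{0,\dots,M\}$, and put
\begin{align}
V_j=(\cW_{\HH_0},W_{1:m},W_{j+1:K}),\qquad m\leq j\leq K .
\end{align}
For each $j>m$ we apply \eqref{eq_ind2} with $V=V_j$, $\theta=j$, and the following choice of $\HH$.

If $K-j\geq M-m$, then $V_j$ contains at least $M$ full messages other than $W_j$. Let $\HH$ consist of $M$ of them, so that $H(Z\mid\cR,V_j)=0$.

If $K-j<M-m$, we use $H(Z\mid\cR,V_j)\leq sL$ and take $\HH=\HH_0$. This is admissible unless demands are outside and $j\leq M$. In that case $K>M$, and we replace the entry $j$ of $\HH_0$ by $K$; note that $V_j$ contains $W_K$.

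In all cases $(j,\HH)$ is admissible and $V_j$ determines $\cW_\HH$. Therefore
\begin{align}
\frac{f(V_j)}{\rho}\geq(1-r_j)L-sL\cdot\mathbf 1\{K-j<M-m\}+f(V_{j-1})-o(L).
\end{align}
Multiply by $\rho^{K-j}$ and sum over $m<j\leq K$. The terms in $f$ telescope, and we get
\begin{align}
D\geq\frac{f(V_K)}{\rho}&\geq L\sum_{j=m+1}^K\rho^{K-j}(1-r_j)-sL\,\Psi_{M-m}-o(L)\notag\\
&=L\Big(\Psi_J+\sum_{j=m+1}^M\rho^{K-j}(1-r_j-\sigma)\Big)-o(L).\label{eq_chain}
\end{align}
The numbers $1-r_j-\sigma$, $j\in[M]$, are nondecreasing in $j$. Taking $m$ to be the number of negative ones yields the right hand side of \eqref{eq_main}, in both models.

\subsection{Lower Bound in Theorem~\ref{Thm2}}

The first and last terms of \eqref{eq_lambda} follow from the bound just proved. For the other two, fix $\HH=\HH_0$. We omit $o(L)$ terms. For $0\leq i\leq M$, let
\begin{align}
f_i=f(W_{i+1:M}),\qquad z_i=H(Z\mid\cR,W_{i+1:M}),\qquad t_i=\frac{f_i}{\rho}+z_i .
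\end{align}
None of these depends on $\theta$. We have $z_0=0$ and $z_M\leq sL$, and \eqref{eq_chain} with $m=M$ gives $f_0\geq\rho\Psi_JL$. Since $(\cR,W_{1:M})$ determines $Z$,
\begin{align}
H(A,Z\mid\cR,W_{i:M})\geq z_{i-1}+H(A\mid\cR,W_{1:M})\geq z_{i-1}+f_0 .
\end{align}
Lemma~\ref{lem_ind} with $\theta=i$ and $V=W_{i+1:M}$ now gives
\begin{align}\label{eq_rec}
t_i\geq L+\max\{f_{i-1},\ z_{i-1}+f_0\},\qquad i\in[M].
\end{align}

Using $f_i\leq\rho D$ and $1+\rho\Psi_J=\Psi_J+\rho^J$, we obtain $z_i-z_{i-1}\geq(\Psi_J+\rho^J)L-D$. Summing over $i$ proves $\delta^*\geq1-\sigma/M$.

Next, average the two entries of the maximum in \eqref{eq_rec} with weights $1-\kappa=\kappa/\rho$ and $\kappa$. This gives $t_i\geq L+\kappa(t_{i-1}+f_0)$. Since $t_1\geq L+f_0$ and $\kappa(1+\rho)=\rho$, induction yields
\begin{align}
t_i\geq L\big(\Psi_J+\rho^J(1+\kappa+\dots+\kappa^{i-1})\big).
\end{align}
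The second term of \eqref{eq_lambda} follows from $t_M\leq D+sL$.

\subsection{Lower Bound in Theorem~\ref{Thm3}}

Fix $\HH$, and let $Z$ denote the whole cache. It is now a function of the messages, so it may be included in $V$. Let $\pi_1,\dots,\pi_K$ be an ordering of $[K]$ in which the elements of $\HH$ come last. Applying \eqref{eq_ind2} with $\theta=\pi_k$ and $V=(Z,W_{\pi_1},\dots,W_{\pi_{k-1}})$ for $k=1,\dots,K$ gives
\begin{align}
D\geq\Psi_JL+\rho^J\sum_{i=1}^M\rho^{i-1}H(W_{\pi_{J+i}}\mid Z,W_{\pi_{J+1}},\dots,W_{\pi_{J+i-1}})-o(L).
\end{align}
Let $c_i$ be the $i$th entropy averaged over the orderings of $\HH$. Conditioning reduces entropy, so $c_1\geq\dots\geq c_M$. By the chain rule, $\sum_ic_i\geq(M-S)L$. Chebyshev's sum inequality then gives $\sum_i\rho^{i-1}c_i\geq\Psi_M(1-S/M)L$, as required.

\section{Achievability Proof}\label{Sec_Achv}

We borrow several tools. Random invertible precoding and MDS coding of the undesired symbols come from \cite{SJT}, and compression of each answer by an MDS matrix comes from \cite{CWJ}. Cyclic shifts in the desired coordinate are used in \cite{TSC}. Fitting the queries to secret coefficients is due to \cite{HKS}, and the division into layers to \cite{WU}.

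The additional ingredient is that the undesired symbols remain aligned across the databases \emph{after} compression. The user can then cancel most of them from the answers alone. It needs the cache only for the small part that is left after the messages outside $\HH$ have been projected away.

\subsection{Motivating Examples}

Both examples have $T=1$ and outside demands, and use a large finite field $\F$.

\subsubsection{$N=2$ Databases, $K=3$ Messages, $M=2$, and $S=\frac12$}

Let $W_k\in\F^2$ and $\HH=(2,3)$. The key is a pair of independent uniform nonzero row vectors $c_2,c_3$, and the cache is the symbol $Z=c_2W_2+c_3W_3$. To get $W_1$, the user draws a uniform basis $c_1,c_1'$. It asks one database for $c_1W_1+c_2W_2+c_3W_3$ and the other for $c_1'W_1+c_2W_2+c_3W_3$, and subtracts $Z$ from both. Each database sees three independent uniform nonzero vectors. The cost is $1$, while the best prefixes give $\frac{25}{16}$.

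\subsubsection{$N=2$ Databases, $K=4$ Messages, $M=2$, and $S=\frac14$}

Let $W_k\in\F^4$, $\HH=(3,4)$ and $\theta=1$. The cache is again one symbol, $Z=c_3W_3+c_4W_4$. The user draws uniformly five planes $E_1,E_1',E_2,E_3,E_4$ in $\F^3$, any three of which meet only in $0$. Let $\pi$ be a nonzero row vector that vanishes on $E_2$. The user then draws $3\times4$ matrices $F_1,F_1',F_2,F_3,F_4$ with these column spaces, uniformly subject to $\pi F_3=c_3$, $\pi F_4=c_4$, and $F_1,F_1'$ having complementary row spaces. It downloads
\begin{align}
y=F_1W_1+\sum_{k=2}^4F_kW_k,\qquad y'=F_1'W_1+\sum_{k=2}^4F_kW_k .
\end{align}
Since $c_3,c_4$ are uniform and secret, each database sees four exchangeable planes and, given these, independent uniform matrices. So the scheme is private.

The user computes $y-y'=(F_1-F_1')W_1$ and $\pi y-Z=\pi F_1W_1$. If both vanish, then $F_1W_1=F_1'W_1\in E_1\cap E_1'\cap E_2=\{0\}$, and so $W_1=0$. Hence they determine $W_1$. The cost is $\frac32$, which takes $S=2$ in \cite{WU} and $S=1$ in \cite{KKHS}.

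\subsection{General Achievable Scheme}

We group bits into symbols of a field $\F$ of size $q=2^w$. A product of nonzero polynomials of total degree less than $q$ has a point over $\F$ where it does not vanish. The number and degrees of the polynomials below are bounded in terms of $N,T,K,M$, and we take $q$ large enough for all of them.

Index the databases by $\ZZ_N$, and fix an $[N,T]$ MDS code $\cC$. For a subspace $E\subseteq\F^d$, let $\cC\otimes E$ be the space of $N$-tuples of vectors of $E$ that form a codeword in each coordinate. Such a tuple is determined by its first $T$ entries.

\subsubsection{Blocks and Queries}

Let $\mu$ be a positive integer, to be fixed in Section~\ref{Sec_D}. Let $\Omega=[\mu]\times\ZZ_N^K$, with elements $\omega=(\omega_0,\omega_1,\dots,\omega_K)$, and let $\Lambda=|\Omega|$. For $\tau\in\ZZ_N^K$, define
\begin{align}
\Omega_k(\tau)=\{\omega:\ (\omega_k+\tau_k)\bmod N\geq T\}.
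\end{align}
These sets involve different coordinates for different $k$. So a union of such sets for $j$ distinct messages has size
\begin{align}
d_j=\Lambda(1-\rho^j).
\end{align}
Put $L_0=N^K(N-T)\Lambda$. We will often use
\begin{align}\label{eq_count}
N^K N(d_{j+1}-d_j)=\rho^jL_0,\qquad N^K T(d_{j+1}-d_j)=\rho^{j+1}L_0 .
\end{align}

A scheme acts on messages $W_k\in\F^{bL_0}$, for some integer $b$. The user privately chooses invertible matrices $G_k$, and splits $U_k=G_kW_k$ into $b$ \emph{blocks} of $L_0$ symbols. Each block has a public \emph{height} $d\leq d_K$ and a public $d\times\Lambda$ matrix $\Gamma$, any $d$ of whose columns $\gamma_\omega$ are independent. We write $\Gamma_I$ for the submatrix with columns in $I\subseteq\Omega$.

For each block and each $\tau\in\ZZ_N^K$, database $n$ returns
\begin{align}\label{eq_answer}
Y(n,\tau)=\sum_{k=1}^K\ \sum_{\omega\in\Omega_k(\tau)}X_k(n,\tau,\omega)\,\gamma_\omega\ \in\F^d .
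\end{align}
Each $X_k(n,\tau,\omega)$ is a linear form in $W_k$, and the query lists the coefficients of these forms in a fixed order. A block has normalized cost
\begin{align}\label{eq_cost}
\frac{N\cdot N^Kd}{L_0}=\frac{d}{(1-\rho)\Lambda},\qquad\text{which is $\Psi_j$ when $d=d_j$.}
\end{align}

The forms are chosen as follows. The $L_0$ symbols $X_\theta(n,\tau,\omega)$ are the $L_0$ entries of the block of $U_\theta$. Let $\mathbf u_\theta$ be the $\theta$th unit vector of $\ZZ_N^K$. For $k\neq\theta$, the set $\Omega_k(g+n\mathbf u_\theta)$ does not depend on $n$. For each $g\in\ZZ_N^K$ and $\omega\in\Omega_k(g)$, we let
\begin{align}
\big(X_k(n,g+n\mathbf u_\theta,\omega)\big)_{n\in\ZZ_N}
\end{align}
be the codeword of $\cC$ whose first $T$ symbols are $T$ previously unused entries of the block of $U_k$. This defines every form exactly once and uses $\rho L_0$ entries.

\subsubsection{Caches and Privacy}

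The key consists of independent matrices $C_h$, one for each $h\in\HH$, uniform among the $\ell\times bL_0$ matrices of rank $\ell$. A \emph{sum cache} stores the $\ell$ symbols $\sum_hC_hW_h$. A \emph{separate cache} stores the $M\ell$ symbols $(C_hW_h)_{h\in\HH}$. The next lemma lets the user decide what it has stored after learning $\theta$.

\begin{lemma}[Deferred choice]\label{lem_priv}
For each admissible $(\theta,\HH)$, fix $\ell\times bL_0$ matrices $B_h$, $h\in\HH$, of rank $\ell$. The user can choose the $G_k$ so that $C_hW_h=B_hU_h$ for all $h\in\HH$ and \eqref{privacy} holds.
\end{lemma}

\begin{Proof}
For $h\in\HH$, draw $G_h$ uniformly from the invertible solutions of $B_hG_h=C_h$. For $k\notin\HH$, draw $G_k$ uniformly. Make these draws independently. The invertible matrices act transitively on the matrices of rank $\ell$ by right multiplication, so every value of $C_h$ has the same number of solutions. Hence $G_1,\dots,G_K$ are independent and uniform, for every $(\theta,\HH)$.

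Consider any $T$ databases. For each $k$, they receive $\rho bL_0$ forms in $U_k$. These are linearly independent, by construction for $k=\theta$ and by the MDS property of $\cC$ for $k\neq\theta$. As forms in $W_k$, they are therefore a uniformly random list of $\rho bL_0$ independent forms, and the lists for different $k$ are independent. This law does not involve $(\theta,\HH)$. The queries are independent of the messages, and the answers are a fixed function of both, so \eqref{privacy} follows.
\end{Proof}

Thus a sum cache supplies $\sum_hB_hU_h$ for any matrices $B_h$ with $\ell$ rows and full row rank. A separate cache supplies, for each $h\in\HH$, any linear function of $U_h$ of rank at most $\ell$. Only decoding remains to be checked.

\subsubsection{Decoding}

Fix $\theta$ and a block. Its answers fall into $N^K$ \emph{groups}, one for each $g\in\ZZ_N^K$. The group of $g$ consists of the vectors $y_n=Y(n,g+n\mathbf u_\theta)$. Within a group, write $\Omega_k=\Omega_k(g)$ for $k\neq\theta$, and $\Theta_n=\Omega_\theta(g+n\mathbf u_\theta)$. Then
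\begin{align}\label{eq_group}
y_n=\Gamma x_n+v_n,\qquad v_n=\sum_{k\neq\theta}v_{k,n}.
\end{align}
Here $x_n\in\F^\Omega$ holds desired symbols and is supported on $\Theta_n$. The contribution $(v_{k,n})_n$ of message $k$ lies in $\cC\otimes\mathrm{span}\,\Gamma_{\Omega_k}$. Each $\omega$ is missing from $\Theta_n$ for exactly $T$ values of $n$.

Suppose that the user knows $(\Pi v_n)_n$ for some matrix $\Pi$. By \eqref{eq_group}, it then knows $x=(x_n)_n$ up to an element of
\begin{align}
\cN(\Pi)=\{x:\ x_n\text{ is supported on }\Theta_n\text{ for all $n$},\ (\Gamma x_n)_n\in\cC\otimes\ker\Pi\}.
\end{align}
This space is the kernel of a matrix whose entries are polynomials in $\Gamma$ and $\Pi$. The rows of that matrix are the parity checks of $\cC$ applied to $(\Gamma x_n)_n$, and the entries of the vectors $\Pi\Gamma x_n$.

\begin{lemma}[Residual ambiguity]\label{lem_dec}
Let $\Gamma$ be any $d\times\Lambda$ matrix. If the columns of $\Gamma_I$ are a basis of $\ker\Pi$, then
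\begin{align}
\dim\cN(\Pi)\leq\sum_{n}\big(|I\cup\Theta_n|-\rank\Gamma_{I\cup\Theta_n}\big).
\end{align}
\end{lemma}

\begin{Proof}
For $x\in\cN(\Pi)$, the restriction of $x_n$ to $\Theta_n\setminus I$ lies in the kernel of $\Pi\Gamma_{\Theta_n\setminus I}$. This matrix has rank $\rank\Gamma_{I\cup\Theta_n}-|I|$, so the dimension of its kernel is the $n$th summand. It suffices to show that $x=0$ if all these restrictions vanish. In that case every $x_n$ is supported on $I$. Applying a left inverse of $\Gamma_I$ shows that $(x_n(\omega))_n\in\cC$ for each $\omega\in I$. This codeword has at least $T$ zeros, so it is zero.
\end{Proof}

Let $\cB\subseteq[K]\setminus\{\theta\}$ have size $j$, where $d_j\leq d$, and put $I_\cB=\bigcup_{k\in\cB}\Omega_k$. Let $\Pi_\cB$ be a $(d-d_j)\times d$ matrix whose kernel is spanned by $\Gamma_{I_\cB}$. It annihilates $v_{k,n}$ for $k\in\cB$. Since any $d$ columns of $\Gamma$ are independent, Lemma~\ref{lem_dec} and a rank count give
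\begin{align}
\dim\cN(\Pi_\cB)&\leq N(d_{j+1}-d)^+,\label{eq_amb}\\
\rank\Pi_\cB\Gamma_{\Omega_h}&=\min\{d,d_{j+1}\}-d_j\qquad(h\notin\cB\cup\{\theta\}).\label{eq_rank}
\end{align}

Given a matrix $\Pi$ in every group, \emph{stack} the vectors $\Pi v_{k,n}$ over the first $T$ values of $n$ and over all groups. The result is a linear function $B_kU_k$, and $\sum_{k\neq\theta}B_kU_k$ determines all the vectors $\Pi v_n$. The stacked pieces use disjoint entries of $U_k$, so
\begin{align}\label{eq_stack}
\rank B_k=T\sum_{\text{groups}}\rank\Pi\Gamma_{\Omega_k}.
\end{align}

\begin{lemma}[A short sum suffices]\label{lem_sum}
Consider a block of height $d_j$, where $1\leq j\leq K$, and a set $\HH'\subseteq[K]\setminus\{\theta\}$ of size $K-j$. There are matrices $B_h$, $h\in\HH'$, acting on this block, with $\rho^jL_0$ rows and full row rank, such that the block of $U_\theta$ is a linear function of the answers and of $\sum_{h\in\HH'}B_hU_h$.
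\end{lemma}

\begin{Proof}
In every group use $\Pi_\cB$ with $\cB=[K]\setminus(\HH'\cup\{\theta\})$, which has size $j-1$. By \eqref{eq_amb}, $\cN(\Pi_\cB)=\{0\}$. Stacking gives $B_k=0$ for $k\in\cB$. For $h\in\HH'$, both the number of rows and the rank of $B_h$ equal $N^KT(d_j-d_{j-1})=\rho^jL_0$, by \eqref{eq_rank}, \eqref{eq_stack} and \eqref{eq_count}.
\end{Proof}

\subsubsection{Layers, and Outside Demands in Theorem~\ref{Thm1}}\label{Sec_layers}

Lemmas~\ref{lem_priv} and~\ref{lem_sum} give two schemes with $b=1$.

First, suppose that $m$ messages are fully known. With $j=K-m$ and uniform $G_k$, the cost is $\Psi_{K-m}$ and no keyed cache is needed, as in \cite{CWJ}. If $W_\theta$ is among the known messages, the user sends the queries for an unknown one. If $m=K$, nothing is sent.

Second, suppose that $\theta\notin\HH$. With $j=J$, $\HH'=\HH$ and a sum cache with $\ell=\rho^JL_0$, the cost is $\Psi_J$ and the normalized storage is $\rho^J$.

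Schemes are combined by \emph{memory sharing}. We cut the bit positions of all messages into the same finitely many public intervals, called layers, and use independent keys and randomness in different layers. Within a layer, one key and one set of queries are applied to all consecutive pieces of $bL_0$ symbols. The $O(1)$ leftover bits of all messages are downloaded in full. Privacy is preserved, costs and storage add, and the key length does not depend on $L$.

Identify the positions with $t\in[0,1]$. At position $t$, the prefixes provide $m(t)=|\{i:r_i\geq t\}|$ messages. Use the second scheme for $t>1-\sigma$, which takes storage at most $\sigma\rho^J=s$. Elsewhere use the first scheme, at cost
\begin{align}
\Psi_{K-m(t)}=\Psi_J+\sum_{i:\,r_i<t}\rho^{K-i}.
\end{align}
The term $\rho^{K-i}$ is paid on the interval $r_i<t\leq1-\sigma$, so the total is \eqref{eq_main}. This completes the proof for outside demands.

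When $s=0$, only the first scheme is used, and it serves arbitrary demands. The choice $r_i=S/M$ then attains \eqref{eq_nokey}, which completes the proof of Theorem~\ref{Thm3}.

\subsection{Achievable Schemes for Arbitrary Demands}

We say that a scheme without prefixes achieves $(\sigma,\delta)$ if it has storage $\rho^J\sigma$ and cost $\Psi_J+\rho^J\delta$. The point $(0,\Psi_M)$ was achieved above. We construct four more. In each scheme, the heights, the matrices $\Gamma$ and the cache are fixed before $\theta$ is known, so Lemma~\ref{lem_priv} gives privacy. Put
\begin{align}
a=d_{J+1}-d_J,\qquad \cO=[K]\setminus(\HH\cup\{\theta\}).
\end{align}
The set $\cO$ has size $J$ if $\theta\in\HH$, and size $J-1$ otherwise.

\subsubsection{Scheme A: the Point $(M,0)$}

Use one block of height $d_J$ and a separate cache with $\ell=\rho^JL_0$. For $\theta\notin\HH$, apply Lemma~\ref{lem_sum}. For $\theta\in\HH$, the matrix $\Pi_\cO$ has no rows. By \eqref{eq_amb}, the answers alone determine $U_\theta$ up to a subspace of dimension at most $N^KNa=\ell$. Choose $B_\theta$ to be injective on that subspace.

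\subsubsection{Scheme B: the Point $(\kappa,(1-\kappa)\Psi_M)$}

Use $T$ short blocks of height $d_J$, $N$ tall blocks of height $d_K$, and a sum cache with $\ell=T\rho^JL_0$. Since $T/(N+T)=\kappa$, the storage and cost are as claimed. The tall blocks are decoded without the cache, by Lemma~\ref{lem_sum} with $j=K$. For $\theta\notin\HH$, apply Lemma~\ref{lem_sum} to each short block and stack the resulting matrices.

Let $\theta\in\HH$. After decoding the tall blocks, the user knows their vectors $v_n$. Applying $\Pi_\cO$ and stacking over all tall blocks, it obtains $\sum_{h\in\HH\setminus\{\theta\}}B_h'U_h$. By \eqref{eq_rank} and \eqref{eq_stack}, each $B_h'$ has rank $N\cdot N^KTa=\ell$. For a matrix $E$ with $\ell$ rows, each $EB'_h$ thus has an $\ell\times\ell$ minor that is a nonzero polynomial in $E$. Choose $E$ so that all the matrices $B_h=EB_h'$ have rank $\ell$.

The user can now remove the terms $h\neq\theta$ from the cache, and is left with $B_\theta U_\theta$. As in Scheme A, the answers determine the short blocks up to a subspace of dimension at most $T\rho^JL_0=\ell$. Choose $B_\theta$ to be injective on it.

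\subsubsection{Scheme C: the Point $(\rho,1)$, for $M\geq2$}

Use one block of height $d_{J+1}$ and a sum cache with $\ell=N^KTa=\rho^{J+1}L_0$.

Let $\theta\in\HH$, and let $Y$ be the vector of all answers. Lemma~\ref{lem_sum} with $\HH'=\HH\setminus\{\theta\}$ gives matrices $E_1,E_2$ such that $U_\theta=E_1Y+E_2\sum_{h\in\HH'}B_hU_h$. Take any $B$ with $\ell$ rows and full row rank. The polynomial $\det(\mathrm{Id}+cE_2B)$ in $c$ has constant term $1$, so it is nonzero at some $c\neq0$. With $B_\theta=cB$, we have $E_1Y+E_2Z=(\mathrm{Id}+cE_2B)U_\theta$, which determines $U_\theta$.

Let $\theta\notin\HH$. In each group, consider the linear space of $a\times d_{J+1}$ matrices $\Pi$ with $\Pi\Gamma_{I_\cO}=0$. We want $\cN(\Pi)=\{0\}$, and $\rank\Pi\Gamma_{\Omega_h}=a$ for every $h\in\HH$. For $h'\in\HH$, the matrix $\Pi_{\cO\cup\{h'\}}$ meets all these conditions except the one for $h=h'$, by \eqref{eq_amb} and \eqref{eq_rank}. Since $M\geq2$, each condition holds somewhere in the space. Each is therefore implied by the nonvanishing of a nonzero polynomial, and some $\Pi$ meets them all. Stacking gives $B_k=0$ for $k\in\cO$, and matrices $B_h$ with $\ell$ rows and full row rank for $h\in\HH$. So the sum cache suffices.

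\subsubsection{Scheme D: the Point $(\sigma_1,1-\sigma_1/M)$, for $M\geq2$}\label{Sec_D}

Put
\begin{align}
\beta=1-\rho,\qquad e=\frac{a}{1+(M-1)\rho},\qquad \eta=\frac{M\rho}{(1+(M-1)\rho)(1-\beta^M)},
\end{align}
and fix $\mu$ so that $e$ and $\eta\mu$ are integers. Use one block of height $d=d_J+e$ and a separate cache with $\ell=N^KT(M-1)e$. By \eqref{eq_count} and \eqref{eq_cost}, this gives $\sigma=M(M-1)\rho e/a=\sigma_1$ and $\delta=e/a=1-\sigma_1/M$.

For $\theta\in\HH$, use $\Pi_\cO$, which has $e$ rows. For each $h\in\HH\setminus\{\theta\}$, the user needs a function of $U_h$ of rank at most $N^KTe\leq\ell$, and the cache supplies it. By \eqref{eq_amb}, the remaining ambiguity has dimension at most $N^KN(a-e)=\ell$, and $B_\theta$ removes it.

For $\theta\notin\HH$, let $\Pi^*$ consist of the rows of the $M$ matrices $\Pi_{\cO\cup\{h\}}$, $h\in\HH$. Each has $e$ rows. All of them annihilate the messages in $\cO$, and the one indexed by $h$ annihilates $v_{h,n}$. Thus $\rank\Pi^*\Gamma_{\Omega_h}\leq(M-1)e$, and by \eqref{eq_stack} the cache supplies all the vectors $\Pi^*v_n$. The next lemma finishes the scheme.

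\begin{lemma}[Choice of $\Gamma$]\label{lem_gamma}
There is a matrix $\Gamma$, with any $d$ columns independent, such that $\cN(\Pi^*)=\{0\}$ for all $\HH$, all $\theta\notin\HH$ and all groups.
\end{lemma}

\begin{Proof}
Fix $\HH$, $\theta$ and a group. We first build a sparse matrix that works for this case, and then pass to a generic one.

Let $\Lambda_0=|\Omega\setminus I_\cO|=\rho^{J-1}\Lambda$, so that $a=\rho\beta\Lambda_0$ and $d=\Lambda-a/\beta+e$. Let $\alpha(\omega)=\{h\in\HH:\omega\notin\Omega_h\}$. The inequality $\eta\leq1$ is equivalent to $\beta^{M-1}(1+(M-1)\rho)\leq1$, which holds because $1+(M-1)\rho\leq(1+\rho)^{M-1}$. We may therefore define
\begin{align}
\Delta=\{\omega\notin I_\cO:\ \alpha(\omega)\neq\emptyset,\ \omega_0\leq\eta\mu\},\qquad I=\Omega\setminus\Delta .
\end{align}
Counting coordinate by coordinate gives $|\Delta|=\eta(1-\beta^M)\Lambda_0=Me/\beta$. Since $a+\beta(M-1)e=Me$, it follows that $|I|=d-Me$. In the same way, for $h\in\HH$,
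\begin{align}\label{eq_hall}
|\Delta\cap\Theta_n|=Me,\qquad |\Delta\cap\Omega_h|=Me\,\frac{1-\beta^{M-1}}{1-\beta^M}\geq(M-1)e .
\end{align}
The last step holds because $(1-\beta^m)/m$ decreases in $m$.

Divide the $d$ rows into $|I|$ \emph{free} rows and one \emph{band} of $e$ rows for each $h\in\HH$. In band $h$, set the entries of column $\omega$ to zero unless $\omega\in\Delta$ and $h\in\alpha(\omega)$. Let all other entries be distinct indeterminates. We claim that the following square matrices have nonzero determinants:
\begin{enumerate}
\item[(i)] $\Gamma_I$, restricted to the free rows;
\item[(ii)] $\Gamma_{I\cup\Theta_n}$, for each $n$;
\item[(iii)] the matrix $P_h$ obtained from $\Gamma_{I_\cO\cup\Omega_h}$ by deleting band $h$, for each $h\in\HH$.
\end{enumerate}

It suffices to match the rows to distinct columns along indeterminate entries. A free row can take any column, so only the band rows matter. We match them into $\Delta\cap\Theta_n$ in (ii), and into $\Delta\cap\Omega_h$ in (iii). Let each column $\omega$ of that set spread a unit weight evenly over the rows of the bands in $\alpha(\omega)$. The construction is symmetric in the bands that are present, so all their rows receive the same weight. By \eqref{eq_hall}, this weight is at least $1$. Any $p$ band rows thus have at least $p$ neighboring columns, and Hall's theorem gives the matching. This proves the claim.

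Assign values in $\F$ that keep all these determinants nonzero. The columns of $\Gamma_{I_\cO\cup\Omega_h}$ vanish on band $h$, and by (iii) they span all vectors that do so. Hence $\ker\Pi^*$ consists of the vectors that vanish on every band. By (i), the columns of $\Gamma_I$ are a basis of this space. Lemma~\ref{lem_dec} and (ii) give $\cN(\Pi^*)=\{0\}$.

Now let all entries of $\Gamma$ vary. Define $P_h$ as in (iii), and let $P_h'$ be the deleted band. Write $z'$ for the part of $z\in\F^d$ in band $h$, and $z''$ for the rest. Whenever $\det P_h\neq0$, we may take $\Pi_{\cO\cup\{h\}}$ to be the map
\begin{align}
z\mapsto(\det P_h)\,z'-P_h'\adj(P_h)\,z'',
\end{align}
whose entries are polynomials in $\Gamma$. So $\cN(\Pi^*)=\{0\}$ whenever the $\det P_h$ and one suitable maximal minor of the matrix defining $\cN(\Pi^*)$ are nonzero. The sparse example shows that these are nonzero polynomials in $\Gamma$. Multiply them over all $\HH$, $\theta$ and groups, multiply by all $d\times d$ minors of $\Gamma$, and choose a point where the product is nonzero.
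\end{Proof}

\subsubsection{Arbitrary Demands in Theorems~\ref{Thm1} and~\ref{Thm2}}

For Theorem~\ref{Thm1}, suppose first that $\sigma\leq\kappa(1-r_1)$. Start from the scheme for $s=0$, and use Scheme B on the last fraction $\sigma/\kappa$ of the positions, which no prefix reaches. This takes storage $s$ and lowers the cost by $s\Psi_M$. The result is \eqref{eq_main}, since $\sigma\leq1-r_i$ for all $i$.

Suppose next that $\sigma\geq\sum_i(1-r_i)$. Use Scheme A on every layer. The symbols $C_{h_i}W_{h_i}$ need to be stored only at positions $t>r_i$, since elsewhere they can be computed from the prefix. The keyed storage is $\rho^J\sum_i(1-r_i)\leq s$. The cost is $\Psi_J$, which equals \eqref{eq_main} in this range. This completes the proof of Theorem~\ref{Thm1}.

For Theorem~\ref{Thm2}, memory sharing achieves every segment between two of our points. The points $(0,\Psi_M)$ and B lie on the line $\delta=\Psi_M(1-\sigma)$, which settles $\sigma\leq\kappa$. The points D and A lie on $\delta=1-\sigma/M$, and A also serves every $\sigma\geq M$, which settles $\sigma\geq\sigma_1$. For $M=1$, we have $\sigma_1=0$ and the point $(0,\Psi_1)$ takes the place of D. For $M=2$, the points B and D are $(\kappa,1)$ and $(2\kappa,1-\kappa)$. Both lie on $\delta=1+\kappa-\sigma$, which settles the interval between them.

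For $M\geq3$, we have $\kappa<\rho<\sigma_1$. Along the segment from B to C, the excess over $\Psi_M(1-\sigma)$ grows linearly from $0$ to $\rho^M$. Along the segment from C to D, the excess over $1-\sigma/M$ falls linearly from $\rho/M$ to $0$. This proves \eqref{eq_gap}.

\section{Conclusion}

We studied a single retrieval in PIR-PSI with $T<N$ colluding databases, when the cache holds prefixes together with an arbitrary keyed function of the accessed messages. For outside demands, the optimal cost is \eqref{eq_main} for all prefix lengths and all keyed storage sizes. A cache of $(T/N)^{K-M}$ messages then does as well as $M$ full messages, and no smaller cache does. For arbitrary demands, the corresponding size is $M(T/N)^{K-M}$, and it is $M$ if there is no key. We have not determined the exact tradeoff for arbitrary demands when $M\geq3$ and $\kappa<\sigma<\sigma_1$, nor the exact cost for arbitrary demands with prescribed nonzero prefixes outside the two ranges of Theorem~\ref{Thm1}.

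\end{document}
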